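# Learning in Finite Variable Logics without Alternating Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krogmeier and Madhusudan proved that, for a fixed signature and a fixed number of variables, exponential time suffices to find an expression in a given tree grammar that agrees with given finite examples, or to report that there is none. Their theorem covers first-order logic and its extensions by recursively defined relations and functions. In these extensions the number of definable symbols is fixed, and the body of a definition is monotone, contains no further definitions, and has no free variables besides its parameters. We give a short proof of the theorem in the same generality and with the same time bounds. It treats the stages of a least fixed point as additional examples, which removes the need for alternating and two-way tree automata. We also give a short proof of the matching lower bound, for a suitable fixed signature, that uses two variables, one structure, and a fixed grammar.

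## 1 Introduction

A learner that searches an infinite space of formulas needs a reason to stop. Enumeration will find a formula that explains the data if there is one, but it cannot by itself establish that there is none. The question is harder when a grammar restricts the formulas allowed, since the grammar may exclude every convenient normal form.

Krogmeier and Madhusudan [2022] settled this question for several logics with a bounded number of reusable variables. Their main result, summarized in their Table 1, concerns five problems:

- learning separating sentences, queries, and terms in first-order logic;
- learning separating sentences with least fixed point definitions;
- learning terms with recursive functions.

Fix the signature and the arities of the definable symbols. Given a grammar $G$ and $m$ structures of size at most $n$, with $k$ variables and $k'$ definable symbols, each problem can be solved in time
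$$2^{\mathrm{poly}(m\,n^k\,(k'+1))}\cdot|G|.$$
For a suitable signature and fixed $k\ge5$ and $k'$, the problems are EXPTIME-complete. We give a simpler proof of this whole result. Our logics are theirs, including the conventions on definitions recalled in §6.1.

*Passing Examples Down the Grammar.* We annotate each nonterminal with a set of examples that its expression must fit. A production is kept when the examples of the children imply those of the parent. For first-order logic this is a form of the familiar argument that classifies expressions by their values on the data [Caulfield et al. 2015; Wang et al. 2017; Bordais and Neider 2025], and we claim no new idea for that case.

*Recursive Definitions.* Classifying expressions by their values does not give an exponential bound once definitions are allowed, because there are doubly exponentially many classes (§2.1). The proofs known to us [Krogmeier and Madhusudan 2022, 2023] instead run a two-way alternating automaton on the parse tree. They then make it one-way by the method of Vardi [1998], which rests on memoryless strategies in games.

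We replace all of this with one more kind of production. It guesses the stages of the fixed point and asks the body to map each stage to the next. These requests are ordinary first-order examples, and there are at most $mn^k$ of them.

*Lower Bounds.* We represent the tape of an alternating Turing machine by a set of elements of one structure, numbering the cells from the head. The machine's rules can then be read directly as a grammar. This gives hardness for every fixed $k\ge2$. The same reduction shows that the doubly exponential dependence on $k$ is necessary, which answers a question in the original paper.

The proof of the main result uses two outside facts: the linear-time emptiness test for grammars, and the equivalence of alternating space with exponentially larger deterministic time. The original proof uses both as well.

## 2 Examples

### 2.1 Example 1: Too Many Semantic Values

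Let $A$ be a directed path $a_1\to\dots\to a_n$. By reusing two variables we can write formulas $\alpha_i(x)$ that hold only at $a_i$. The formula $p_i=\exists x.(\alpha_i(x)\wedge P(x))$ then says that the defined relation $P$ contains $a_i$.

Take two Boolean combinations of $p_1,\dots,p_n$ that differ as Boolean functions. For some $I\subseteq\{1,\dots,n\}$, the context
$$\mathsf{let}\ P(x)=\bigvee_{i\in I}\alpha_i(x)\ \ \mathsf{in}\ \ \square$$
makes one true in $A$ and the other false. So any compositional assignment of values to expressions that determines truth in $A$ needs at least $2^{2^n}$ values. We cannot afford to record how an expression behaves under every interpretation of $P$.

### 2.2 Example 2: Stages as Examples

Within any one sentence, however, few interpretations matter. Consider the graph with edges $a\to b\to c$ and a loop at a fourth vertex $d$, in which $\mathit{Src}$ holds only at $a$. The definition
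$$P(x)=\mathit{Src}(x)\vee\exists y.\,(P(y)\wedge \mathit{Edge}(y,x))$$
has least fixed point $\{a,b,c\}$. To verify this, it suffices to check that the body transforms $P$ as follows:
$$\varnothing\mapsto\{a\},\qquad \{a\}\mapsto\{a,b\},\qquad \{a,b\}\mapsto\{a,b,c\},\qquad \{a,b,c\}\mapsto\{a,b,c\}.$$
Every monotone body that passes these four tests has the same least fixed point. Finding such a body is a query learning problem with four examples and no recursion.

## 3 Background

### 3.1 Logic

We fix a finite signature and regard constants as nullary functions. Structures are finite and nonempty. The logic $\mathsf{FO}(k)$ has variables $x_1,\dots,x_k$, where $k\ge 1$, and the syntax
$$\psi::=R(\bar t)\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists x.\psi\mid\forall x.\psi,\qquad t::=x\mid f(\bar t)\mid\mathsf{ite}(\psi,t,t),$$
where $\mathsf{ite}$ is if-then-else. An *expression* is a formula or a term. We identify it with its parse tree, whose nodes carry symbols such as $R$, $f$, $x$, $\wedge$, and $\exists x$. The number of children of a node is bounded by a constant.

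### 3.2 Regular Tree Grammars

A grammar $G$ has finitely many nonterminals, a start nonterminal $S$, and productions that replace a nonterminal by a tree whose leaves may be nonterminals. Its language $L(G)$ is the set of trees without nonterminals that $S$ generates.

We make two assumptions, each of which costs a constant factor in $|G|$.

- Every production has the form $B\to C$ or $B\to\sigma(B_1,\dots,B_d)$. To arrange this, name each subtree of a right-hand side with a new nonterminal.
- Every tree in $L(G)$ obeys the syntax of the logic. Each syntax in this paper is itself a grammar with at most three nonterminals, so we can take the product with it.

Emptiness of $L(G)$ is decidable in linear time [Dowling and Gallier 1984]. One marks a nonterminal as soon as one of its productions has only marked nonterminals on the right. The productions responsible for the marks describe a member of $L(G)$ if there is one. As usual, this witness is returned with repeated subtrees shared.

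## 4 Realizability and Synthesis Problems

Each problem takes a grammar $G$ and structures $A_1,\dots,A_m$ with at most $n$ elements each, where $m\ge1$ and $n\ge2$. It asks for a member of $L(G)$ as described below, or the answer "No" if none exists. *Realizability* is the question of existence alone.

> **Problem 1 (Separators).** Each $A_i$ is labeled true or false. Find a sentence whose value in each $A_i$ is its label.
>
> **Problem 2 (Queries).** Each $A_i$ comes with a set of $r$-tuples. Find a formula with free variables exactly $x_1,\dots,x_r$ that defines the given set in each $A_i$.
>
> **Problem 3 (Terms).** Each $A_i$ interprets a constant $\mathit{out}$ that $G$ does not use. Find a closed term equal to $\mathit{out}$ in each $A_i$.

| Logic | Problem | Time | Upper bound |
|---|---|---|---|
| $\mathsf{FO}(k)$ | separators, queries, terms | $2^{\mathrm{poly}(mn^k)}\lvert G\rvert$ | Theorem 2 |
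| $\mathsf{FO\text{-}LFP}(k,k')$ | separators | $2^{\mathrm{poly}(mn^kk')}\lvert G\rvert$ | Theorem 4 |
| $\mathsf{FO\text{-}LFP\text{-}FUN}(k,k')$ | terms | $2^{\mathrm{poly}(mn^kk')}\lvert G\rvert$ | Theorem 5 |

*Table 1. The bounds of Krogmeier and Madhusudan, for a fixed signature and fixed arities. Here $k'\ge1$ counts all definable symbols. Hardness is Theorem 7.*

The three problems have a common form. The *table* $[\![e]\!]_A$ of an expression $e$ in a structure $A$ records:

- its sort, formula or term;
- the set $U$ of its free variables, which we call the *columns*;
- its value under each assignment $U\to\mathrm{dom}(A)$.

An *example* is a pair $(A,T)$ of a structure and a table over it. A *sample* is a set of examples. We say that $e$ *fits* a sample $E$ if $[\![e]\!]_A=T$ for all $(A,T)\in E$.

Each problem prescribes one table for each $A_i$, with no columns in Problems 1 and 3. So each asks for a member of $L(G)$ that fits a given sample $E_0$ with $|E_0|\le m$.

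## 5 Realizability and Synthesis for First-Order Logic

We need one property of first-order logic: the table of a tree is determined by its root symbol and the tables of its children. That is, each symbol $\sigma$ has a partial operation $\sigma_A$ on tables, computable in polynomial time, such that
$$[\![\sigma(e_1,\dots,e_d)]\!]_A=\sigma_A\big([\![e_1]\!]_A,\dots,[\![e_d]\!]_A\big).\tag{1}$$
A variable $x$ gives the identity table with column $x$. A quantifier removes its column, if present, by a disjunction or conjunction. Every other symbol acts row by row on the union of its children's columns.

The operation is undefined if the sorts are wrong, or if $\sigma$ is a relation or function symbol that $A$ does not interpret. Either side of (1) exists exactly when the other does.

### 5.1 The Annotated Grammar

Let $\mathcal A$ be a finite set of structures that contains $A_1,\dots,A_m$, and let $w\ge m$. We define a grammar $G^*$.

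**Nonterminals.** These are the pairs $(B,E)$, where $B$ is a nonterminal of $G$ and $E$ is a sample of at most $w$ examples over structures in $\mathcal A$.

**Start.** The start nonterminal is $(S,E_0)$.

**Productions.** A production $B\to C$ gives $(B,E)\to(C,E)$ for all $E$. A production $B\to\sigma(B_1,\dots,B_d)$ gives
$$(B,E)\to\sigma\big((B_1,E_1),\dots,(B_d,E_d)\big)$$
whenever the samples satisfy the following condition.

> **(Op)** For every $(A,T)\in E$ there are $(A,T_1)\in E_1,\dots,(A,T_d)\in E_d$ with $\sigma_A(T_1,\dots,T_d)=T$.

**Lemma 1.** *A nonterminal $(B,E)$ generates $e$ if and only if $B$ generates $e$ and $e$ fits $E$.*

*Proof.* Both directions are inductions on derivations. Steps $B\to C$ are immediate, so consider a step that produces $e=\sigma(e_1,\dots,e_d)$.

Suppose the step is in $G^*$. By induction, $B_i$ generates $e_i$ and $e_i$ fits $E_i$. Hence $B$ generates $e$, and $e$ fits $E$ by (Op) and (1).

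Conversely, suppose the step is in $G$ and $e$ fits $E$. Put
$$E_i=\{(A,[\![e_i]\!]_A):(A,T)\in E\}.$$
Then $|E_i|\le|E|$, and (Op) holds by (1). By induction $(B_i,E_i)$ generates $e_i$, so $(B,E)$ generates $e$. ∎

### 5.2 Decision Procedure

By Lemma 1, $L(G^*)$ is exactly the set of solutions. We construct $G^*$ and test it for emptiness.

Suppose an example can be written with $\ell$ bits. There are then $2^{O(w\ell)}$ samples. Since $d$ is bounded, each production of $G$ has $2^{O(w\ell)}$ possible annotations, and we check each by exhaustive search. The total time is
$$2^{O(w\ell)}\cdot|G|.\tag{2}$$
Now take $\mathcal A=\{A_1,\dots,A_m\}$ and $w=m$. An example consists of an index $i$ and a table with at most $n^k$ rows, so $\ell=O(\log m+n^k\log n)$. We have proved:

**Theorem 2.** *Over a fixed signature, realizability and synthesis of $\mathsf{FO}(k)$ separators, queries, and terms can be solved in time $2^{\mathrm{poly}(mn^k)}|G|$, with a polynomial independent of $k$. For fixed $k$ this is exponential time.*

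## 6 Realizability and Synthesis with Recursive Relations

### 6.1 Least Fixed Point Definitions

The logic $\mathsf{FO\text{-}LFP}(k,k')$ has $k'$ definable relation symbols $P$, of fixed arities at most $k$. Atoms $P(\bar t)$ are added to the formulas $\psi$ of §3.1, and the full syntax is
$$\varphi::=\psi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x.\varphi\mid\forall x.\varphi\mid\mathsf{let}\ P(\bar x)=\psi\ \mathsf{in}\ \varphi.$$
We use the conventions of Krogmeier and Madhusudan [2022, §6].

- A sentence may contain any number of definitions and may redefine a symbol. Scoping is lexical.
- A body $\psi$ may use $P$ and earlier definitions, but it contains no $\mathsf{let}$.
- The free variables of a body are among its distinct parameters $\bar x$.
- The grammar is responsible for making each body monotone in the symbol it defines.

We regard $\mathsf{let}\ P(\bar x)=e_1\ \mathsf{in}\ e_2$ as a tree with root "$\mathsf{let}\ P(\bar x)$" and children $e_1,e_2$. With this root understood, write $A[X]$ for $A$ with $P$ interpreted as $X$, replacing any earlier interpretation. For a formula table $T$ whose columns are among $\bar x$, let $\mathrm{ext}(T)$ be the set of values of $\bar x$ that make $T$ true. For other tables $\mathrm{ext}(T)$ is undefined.

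The *stages* of the definition in $A$ are
$$X_0=\varnothing,\qquad X_{j+1}=\mathrm{ext}\big([\![e_1]\!]_{A[X_j]}\big).\tag{3}$$
For a monotone body the stages increase and are contained in every fixed point. There are at most $h:=n^k$ tuples to add, so $X_h$ is the least fixed point. Thus
$$[\![\mathsf{let}\ P(\bar x)=e_1\ \mathsf{in}\ e_2]\!]_A=[\![e_2]\!]_{A[X_h]}.\tag{4}$$
We take (3) and (4) as the definition for all trees, so monotonicity plays no further part. The left side of (4) exists exactly when the stages and the right side do. All other symbols obey (1). In particular, a tree that uses $P$ outside the scope of a definition has no table in an input structure.

### 6.2 Annotating a Definition

Let $\mathcal A$ consist of the input structures and all their expansions by interpretations of some of the definable symbols. Let $w=mh$. Define $G^*$ as in §5.1, except that for $\sigma=\mathsf{let}\ P(\bar x)$ we replace (Op) by the following condition.

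> **(Let)** For every $(A,T)\in E$ there are $X_0=\varnothing,X_1,\dots,X_h$ and tables $T_0,\dots,T_{h-1}$ such that
> $$(A[X_j],T_j)\in E_1\ \text{ and }\ X_{j+1}=\mathrm{ext}(T_j)\quad\text{for all }j<h,\qquad (A[X_h],T)\in E_2.$$

Lemma 1 still holds for trees without $\mathsf{let}$, since their derivations never use (Let).

**Lemma 3.**

*(a) If $(B,E)$ generates $e$, then $B$ generates $e$ and $e$ fits $E$.*

*(b) If $B$ generates a well-formed expression $e$ that fits $E$, and $|E|\le m$, then $(B,E)$ generates $e$.*

*Proof.* Repeat the two inductions of Lemma 1. The samples chosen there satisfy $|E_i|\le|E|$, so they preserve the size condition in (b). The only new case is $e=\mathsf{let}\ P(\bar x)=e_1\ \mathsf{in}\ e_2$.

(a) By induction, $B_i$ generates $e_i$ and $e_i$ fits $E_i$ for $i=1,2$. So $B$ generates $e$. Given $(A,T)\in E$, take the $X_j$ and $T_j$ from (Let). Since $e_1$ fits $E_1$, we have $T_j=[\![e_1]\!]_{A[X_j]}$, so the $X_j$ are the stages (3). Since $e_2$ fits $E_2$, equation (4) gives $T=[\![e_2]\!]_{A[X_h]}=[\![e]\!]_A$.

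(b) Let $X^A_j$ be the stages of the definition in $A$, and put
$$E_1=\big\{\big(A[X^A_j],\,[\![e_1]\!]_{A[X_j^A]}\big):(A,T)\in E,\ j<h\big\},\qquad E_2=\big\{\big(A[X^A_h],\,T\big):(A,T)\in E\big\}.$$
Condition (Let) holds by (3). The body $e_1$ fits $E_1$ and contains no $\mathsf{let}$, and $|E_1|\le mh=w$. Hence $(B_1,E_1)$ generates $e_1$ by Lemma 1. The expression $e_2$ fits $E_2$ by (4), and $|E_2|\le m$. Hence $(B_2,E_2)$ generates $e_2$ by induction. Therefore $(B,E)$ generates $e$. ∎

The number of definitions in a sentence does not affect the bound. A sample grows only when it enters a body, and this happens at most once along each branch of the parse tree.

### 6.3 Decision Procedure

Since $|E_0|\le m$, Lemma 3 shows that $L(G^*)$ is again exactly the set of solutions. An example now consists of an index, at most $k'$ relations, and a table. So
$$w=mn^k,\qquad \ell=O(\log m+k'n^k\log n).\tag{5}$$
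We check (Let) by trying all sequences of $h$ members of $E_1$, of which there are at most $w^h\le2^{O(w\ell)}$. The bound (2) therefore still applies.

**Theorem 4.** *Fix the signature and the arities of the definable symbols. With definitions as in §6.1, realizability and synthesis of $\mathsf{FO\text{-}LFP}(k,k')$ separators can be solved in time $2^{\mathrm{poly}(mn^kk')}|G|$. For fixed $k$ and $k'$ this is exponential time.*

## 7 Term Synthesis with Recursive Functions

In $\mathsf{FO\text{-}LFP\text{-}FUN}(k,k')$ some of the $k'$ definable symbols are function symbols $g$, which may occur in terms. The expressions to be learned are
$$\theta::=t\mid\mathsf{let}\ P(\bar x)=\psi\ \mathsf{in}\ \theta\mid\mathsf{let}\ g(\bar x)=t\ \mathsf{in}\ \theta,$$
under the conventions of §6.1. Functions may now be partial, including those of the signature, so terms and formulas can take an extra value $\bot$. The semantics is that of Krogmeier and Madhusudan:

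- A relation or function applied to $\bot$ gives $\bot$, as does a function applied outside its domain.
- Connectives and quantifiers follow Kleene's strong three-valued logic.
- An $\mathsf{ite}$ gives $\bot$ if its condition does, and otherwise gives the value of the selected branch.

We allow $\bot$ as a table entry. These rules compute the table of a node from those of its children, so (1) holds.

Relation definitions are interpreted as before. For a function definition, and a term table $T$ with columns among $\bar x$, let $\mathrm{ext}(T)$ be the graph of the partial function of $\bar x$ that $T$ describes. Then $X_0=\varnothing$ is the nowhere-defined function. A term body is always monotone, because replacing $\bot$ by a proper value never changes a result other than $\bot$. Each strict increase adds an argument tuple, so $X_h$ is again the least fixed point. Thus (3) and (4) hold with $g$ in place of $P$.

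Lemmas 1 and 3 used only (1), (3), (4), and the absence of $\mathsf{let}$ from bodies, so they apply unchanged. A partial function takes $O(n^k\log n)$ bits, so (5) holds too.

**Theorem 5.** *Fix the signature and the arities of the definable symbols. With definitions as above, realizability and synthesis of $\mathsf{FO\text{-}LFP\text{-}FUN}(k,k')$ terms can be solved in time $2^{\mathrm{poly}(mn^kk')}|G|$. For fixed $k$ and $k'$ this is exponential time.*

## 8 Lower Bounds

We use the theorem of Chandra, Kozen, and Stockmeyer [1981] that, for space bounds $s$ that are at least logarithmic,
$$\mathsf{ASPACE}(s)=\bigcup_{c>1}\mathsf{DTIME}(c^{\,s}).$$
Our space bounds exceed the input length, so we may use machines with a single tape.

### 8.1 A Reduction with Two Variables

Let $M$ be an alternating machine with tape alphabet $\Gamma$ and initial state $q_0$. A *move* $(q',b,\delta)$ enters state $q'$, writes $b$, and shifts the head by $\delta\in\{-1,0,1\}$. We present $M$ by *rules* $(q,a,\Delta)$, where $q$ is a state, $a$ is the scanned symbol, and $\Delta$ is a set of moves. For each $a$:

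- an existential state has one rule for each available move, containing that move alone;
- a universal state has one rule, containing all available moves;
- an accepting state has one rule with $\Delta=\varnothing$, and a rejecting state has none.

Acceptance is defined inductively. A configuration is accepting if it matches a rule all of whose moves lead to accepting configurations.

**Tapes.** Suppose $M$ stays within $s$ cells on input $z$. Arrange these cells in a cycle and number them modulo $s$, starting from the head. A tape is then a set $u\subseteq\mathbb Z_s\times\Gamma$ with one pair for each cell. A move $(q',b,\delta)$ replaces $u$ by its image under the map
$$f_{b,\delta}(i,c)=\begin{cases}(i-\delta,\ b)&\text{if }i=0,\\(i-\delta,\ c)&\text{otherwise.}\end{cases}$$

**Structure.** The structure $A_z$ has domain $\mathbb Z_s\times\Gamma$ and the following relations:

- $\mathit{Init}$ is the initial tape;
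- $\mathit{Read}_a=\{(i,c): i\ne0\text{ or }c=a\}$;
- $\mathit{Step}_{b,\delta}$ is the graph of $f_{b,\delta}$.

The head scans $a$ on a tape $u$ exactly when $u\subseteq\mathit{Read}_a$.

**Grammar.** The grammar $G_M$ has the start production $S\to\forall x.(\neg\mathit{Init}(x)\vee N^x_{q_0})$. For each rule $(q,a,\Delta)$ it has the production
$$N^x_q\ \to\ \mathit{Read}_a(x)\wedge\bigwedge_{(q',b,\delta)\in\Delta}\exists y.\big(\mathit{Step}_{b,\delta}(x,y)\wedge N^y_{q'}\big),$$
and the same production with $x$ and $y$ exchanged. If $\Delta=\varnothing$, the right side is just $\mathit{Read}_a(x)$. Every formula generated by $N^x_q$ has $x$ as its only free variable.

**Lemma 6.** *A configuration $(q,u)$ is accepting if and only if $N^x_q$ (equivalently, $N^y_q$) generates a formula that holds in $A_z$ at every element of $u$.*

*Proof.* Consider a formula built from the production for $(q,a,\Delta)$, with a formula $\varphi_\mu$ substituted for the nonterminal of each move $\mu=(q',b,\delta)$. Each $\mathit{Step}_{b,\delta}$ is the graph of a function. So the formula holds throughout $u$ if and only if the head scans $a$ and each $\varphi_\mu$ holds throughout $f_{b,\delta}(u)$. This is the inductive clause for acceptance. One direction of the lemma follows by induction on the formula, and the other by induction on acceptance. ∎

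Hence $M$ accepts $z$ if and only if some sentence in $L(G_M)$ is true in $A_z$.

**Theorem 7.** *There is a fixed signature over which realizability is EXPTIME-complete for each problem in Table 1, for every fixed $k\ge2$ and $k'$. Hardness holds with one input structure and a fixed grammar.*

*Proof.* Membership follows from Theorems 2, 4, and 5. For hardness, fix a polynomial-space alternating machine $M$ for an EXPTIME-complete language. The signature and $G_M$ depend only on $M$, and $A_z$ is computable in polynomial time.

For separators, label $A_z$ true. For $r$-ary queries with $r\le k$, conjoin $S$ with a tautology in $x_1,\dots,x_r$ and ask for the set of all $r$-tuples. For terms, add constants with $c_0\ne c_1=\mathit{out}$ and start from $\mathsf{ite}(S,c_1,c_0)$. The logics with definitions contain these sentences and terms. ∎

### 8.2 Dependence on the Number of Variables

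Krogmeier and Madhusudan ask whether the doubly exponential dependence on $k$ is necessary. Writing the elements of $A_z$ in binary shows that it is.

**Corollary 8.** *If $k$ is part of the input, in unary, then $\mathsf{FO}(k)$ separator realizability over one unary relation is 2EXPTIME-complete. Hardness holds for a single fixed two-element structure.*

*Proof.* Membership follows from Theorem 2. For hardness, let $M$ accept a 2EXPTIME-complete language in alternating space $s=2^p$, with $p$ polynomial in $|z|$. Pad $\Gamma$ so that its size is a power of two. Elements of $A_z$ are then strings of $v=p+O(1)$ bits.

Work in the structure $\{0,1\}$ with a unary relation that holds only at $1$. In $G_M$, replace $x$ and $y$ by disjoint tuples of $v$ variables. Replace each atom by a quantifier-free formula of polynomial size:

- $\mathit{Read}_a$ compares bits with constants;
- $\mathit{Step}_{b,\delta}$ also copies bits and increments or decrements an address;
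- $\mathit{Init}$ lists the $|z|$ input cells and requires a blank at every other address.

The new grammar has polynomial size and uses $k=2v$ variables. By Lemma 6, it generates a true sentence exactly when $M$ accepts $z$. ∎

## 9 Further Results and Discussion

*Smallest Solutions.* The grammar $G^*$ generates all solutions. Knuth's algorithm [1977] finds a tree with the fewest nodes in a given grammar, in shared form and in polynomial time. For fixed $k$ and $k'$, a smallest solution can therefore be found in exponential time.

*Second-Order Logic.* Allow a fixed number of relation variables of fixed arity, and let them be columns of tables. Second-order atoms and quantifiers then obey (1), and $\ell$ becomes exponential in a polynomial of $n$. For a fixed signature and fixed $k$, Lemma 1 and (2) give the doubly exponential bound that Krogmeier and Madhusudan obtain for this logic.

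*Scope.* Our argument uses the fact that bodies contain no definitions. If they did, each level of nesting could multiply the size of a sample by $h$. We make no claim about unbounded nesting, which also lies outside the syntax of the original theorem.

## 10 Related Work

*Automata for Learning.* The problems, the logics, and the bounds in Table 1 are due to Krogmeier and Madhusudan [2022]. Their automata also rely on the stages of a fixed point. They track the stage with a counter while walking between the uses of a symbol and its definition. Their later meta-theorem [2023] shortens the description of such automata and covers other languages, but it still depends on the conversion from two-way to one-way automata. Our proof lists at once all the evaluations that a subtree will undergo, in the spirit of a crossing sequence, so there is nothing to convert.

*Semantic Values.* Evaluating the trees of a grammar in a finite algebra goes back to Mezei and Wright [1967]. Caulfield et al. [2015] use this idea to decide syntax-guided synthesis over finite domains. Wang et al. [2017] build tree automata whose states are values on examples, and Bordais and Neider [2025] give a general formulation for learning logical formulas. Krogmeier and Madhusudan also describe this viewpoint informally. Section 5 is an instance of it. What we add is that the structures in a sample may change from parent to child, together with the bound on the sample size in Lemma 3.

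*Recursive Programs from Examples.* Deriving examples for subexpressions is an established synthesis technique [Feser et al. 2015]. For recursive programs, Miltner et al. [2022] guess the results of recursive calls and then refine the guesses. Yuan et al. [2023] search for programs together with their recursion traces, which is the closest idea we know to condition (Let). These works develop practical synthesizers for functional programs, whereas our concern is the worst-case bound for an arbitrary grammar.

*Hardness.* Simulating a machine by many small components that read one common witness is classical. It underlies the hardness of intersection problems for word and tree automata [Kozen 1977; Seidl 1994], and also the original reduction for $\mathsf{FO}(k)$. A cyclic tape that moves under a fixed head is likewise a standard device. The original reduction spells out each configuration in the formula and compares three-cell windows. It needs five variables, or six for a single structure. In ours the formula records only the rules applied, and the structure updates the tape.

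## 11 Conclusion

Both bounds follow from reading an inductive definition as a grammar. For the upper bound, the clauses that evaluate an expression become conditions on samples, and a least fixed point contributes one example for each stage. For the lower bound, the clauses that define acceptance by an alternating machine become productions with two variables.
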